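# Optimal Pointwise Scores for *k*-Partite Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well instances can be ranked in the $k$-partite ranking problem when the score of an instance may depend only on the distribution of its own rating. For $k\le3$, such a score can minimize the expected number of misranked pairs. For $k\ge4$ it cannot, and we determine the best possible approximation factor $\Lambda_k$ for every $k$. For five ratings the factor is the golden ratio, and it is attained by regression with an explicit convex loss. In general $\Lambda_k=3-16\pi^2/k^2+O(k^{-3})$. The same numbers measure exactly how nontransitive a cycle of dice with $k$ face values can be. The guarantee extends to the expected $k$-partite ranking error, for which we prove that the limiting factor 3 is also optimal.

## 1 Introduction

Omar runs a film service whose viewers award one to five stars. For each viewer he stores one number per film, and he presents any list of films by sorting these numbers. Suppose he knows the viewer's taste perfectly. Film A will get three stars. Film B will get five stars with probability $2/5$, and two otherwise. Film C will get four stars with probability $3/5$, and one otherwise. Then A is rated above B with odds $3:2$, B above C with odds $16:9$, and C above A with odds $3:2$. Whatever numbers Omar stores, some pair can be shown in an order that is wrong at least $1.5$ times as often as the opposite order.

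How much must he lose, and which number should he store? The average rating can lose a factor of 3: it ties a sure two stars with a film that gets one star with probability $3/4$ and five otherwise. The median can lose an unbounded factor, since it ties a sure three stars with a film that usually gets three and occasionally four.

The question arises from the work of Rajaram and Agarwal [9] on $k$-partite ranking. They contrast sorting by a predicted rating with learning an ordering directly, and they introduce the error $R_0$, which counts pairs with different ratings that are placed in the wrong order. We ask what the first approach costs under $R_0$ when the prediction may be any real-valued summary of the rating distribution.

Earlier work on ranking identifies situations in which nothing is lost. Clémençon, Robbiano and Vayatis [2] do so under a likelihood ratio assumption. Uematsu and Lee [12] give an optimal score when $k=3$, or when the misranking costs have a special form (see also [6]). Neither result covers $R_0$ for arbitrary distributions with $k\ge4$.

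The obstacle is the paradox of Steinhaus and Trybuła [10]. Usiskin [13] and Trybuła [11] found the largest winning probability that can hold around a cycle of a given *length* (see also [4]). It tends to $3/4$, corresponding to odds of $3:1$. Our problem instead fixes the number of *values*, allows any length, and disregards equal ratings. The number of values needed for a cycle to exist is studied in [5], under a different notion of winning. We know of no earlier determination of the best odds. The classical cycles are not extremal in general: with seven values, Efron's dice [3] give odds 2, whereas the optimum is about $2.023$. From the classical theory we borrow the use of two-valued dice and the fractional linear recursion called $F$ below.

We define the distortion of a score in Section 2. In Section 3 we determine its minimum for every $k$, give an explicit optimal score for five ratings, and derive bounds for the expected error.

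## 2 Distortion of a Pointwise Score

Let $\Delta_k$ be the set of probability laws on $\{1,\dots,k\}$, and let $\delta_y$ be the point mass at $y$. For independent $Y\sim\eta$ and $Y'\sim\eta'$, put

$$W(\eta,\eta')=\mathbf P(Y>Y').$$

This is the probability of a misranking when an instance with rating law $\eta$ is placed below one with rating law $\eta'$.

**Definition 1 (Distortion).** *A* pointwise score *is a function $T:\Delta_k\to\mathbb R$. Its* distortion *$D(T)$ is the least $D\ge1$ such that*

$$T(\eta)\le T(\eta')\quad\Longrightarrow\quad W(\eta,\eta')\le D\,W(\eta',\eta),$$

*and is infinite if there is no such $D$.*

Equivalently, $D(T)$ is the worst-case approximation factor of sorting by $T$. On any finite list with independent ratings, and however ties are broken, the expected number of misranked pairs is at most $D(T)$ times that of the best ordering of the list. This follows by summing over pairs, and lists of length two show that no smaller factor works.

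**Definition 2 ($\lambda$-cycle).** *Given $\lambda>1$, write $\eta\succ\eta'$ if $W(\eta,\eta')>\lambda W(\eta',\eta)$. A* $\lambda$-cycle *is a finite sequence $\eta_1\succ\eta_2\succ\dots\succ\eta_r\succ\eta_1$.*

**Lemma 1.** *If $\Delta_k$ contains a $\lambda$-cycle, every pointwise score has distortion greater than $\lambda$. Otherwise some Borel pointwise score has distortion at most $\lambda$.*

*Proof.* No score decreases strictly at every step of a cycle, which proves the first claim.

For the second we use a standard device from utility theory (cf. [8]). Let $B(\eta)$ be the open set of laws reachable from $\eta$ in one or more $\succ$-steps. Let $K_1,K_2,\dots$ be compact sets forming a neighbourhood base for $\Delta_k$, and put

$$T(\eta)=\sum_r2^{-r}\,\mathbf I_{\{K_r\subseteq B(\eta)\}}.$$

Reachability is an open relation, so each indicator is that of an open set. If $\eta\succ\eta'$, then $B(\eta')\subseteq B(\eta)$, and $\eta'\in B(\eta)\setminus B(\eta')$ because there is no cycle. Hence $T(\eta)>T(\eta')$. ∎

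## 3 Distortion Bounds

### 3.1 The minimum distortion

Let $\varphi=(1+\sqrt5)/2$. For $\lambda>1$, define three continuous nondecreasing maps of $[0,\infty]$,

$$H(\theta)=\frac{1+\theta}{\lambda},\qquad L(\theta)=\frac{\theta}{\lambda-\theta},\qquad F(\theta)=\frac{1+\theta}{\lambda-\theta},$$

with $L(\theta)=F(\theta)=\infty$ for $\theta\ge\lambda$. Powers of maps denote iteration. Put

$$\omega=\frac{1+\lambda}{\lambda^2},\qquad \sigma=\frac{1+2\lambda}{2\lambda^2}.$$

**Theorem 1.** *For $k\ge4$, let $\Lambda_k$ be the unique solution $\lambda\in(1,3)$ of*

$$\begin{aligned}
F^{(k-5)/2}(\omega)&=1/\omega&&\text{if $k$ is odd},\\
F^{(k-4)/2}(\omega)&=\lambda&&\text{if $k\ge8$ is even},\\
F^{(k-4)/2}(\sigma)&=1/\sigma&&\text{if $k=4,6$}.
\end{aligned}\tag{1}$$

*Then $\Delta_k$ contains a $\lambda$-cycle if and only if $\lambda<\Lambda_k$, and the minimum distortion of a pointwise score on $\Delta_k$ is $\Lambda_k$. Moreover, $\Lambda_k=3-16\pi^2/k^2+O(k^{-3})$.*

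In each equation the left side is nonincreasing in $\lambda$ and the right side is increasing. The left side is larger near 1 and smaller at 3, so the solution exists and is unique. The first values are as follows.

| $k$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|
| $\Lambda_k$ | $\frac{1+\sqrt3}2$ | $\frac{1+\sqrt5}2$ | 1.848 | 2.023 | 2.148 | 2.270 | 2.349 |

Since $F(\theta)>\theta$ for finite $\theta$ when $\lambda<3$, the solution of each line of (1) increases with $k$. In particular $\Lambda_k\ge\varphi$ for $k\ge5$.

The proof first reduces cycles to words in the letters $H,L,F$, and then finds the best word. A word $w$ acts on $[0,\infty]$ by applying its letters from left to right. Its *weight* counts 1 for each $H$ or $L$, and 2 for each $F$.

**Definition 3 (Closing word).** *A word $w$ is* closing *if it has weight at most $k-2$ and $x+1/w(x)<1/\lambda$ for some $x\ge0$.*

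Since $w$ is nondecreasing, we can always take $x>0$.

**Lemma 2.** *There is a $\lambda$-cycle in $\Delta_k$ if and only if there is a closing word.*

*Proof.* For ratings $a>b$ and $0<\theta<\infty$, write $(a,b,\theta)$ for the law $(\theta\delta_a+\delta_b)/(1+\theta)$. Take $\eta=(a,b,\theta)$ and $\eta'=(a',b',\theta')$ with $\min(a,a')>\max(b,b')$. Then

$$\frac{W(\eta,\eta')}{W(\eta',\eta)}=\frac{\theta+\theta\theta'\mathbf I_{\{a>a'\}}+\mathbf I_{\{b>b'\}}}{\theta'+\theta\theta'\mathbf I_{\{a<a'\}}+\mathbf I_{\{b<b'\}}},$$

so $\eta\succ\eta'$ is equivalent to the corresponding entry of this table.

| | $b'<b$ | $b'=b$ | $b'>b$ |
|---|---|---|---|
| $a'<a$ | $\theta'<F(\theta)$ | $\theta'<L(\theta)$ | $\theta>\lambda$ |
| $a'=a$ | $\theta'<H(\theta)$ | $\theta'<\theta/\lambda$ | $\theta'<\theta/\lambda-1$ |
| $a'>a$ | $\theta'<1/\lambda$ | $\lambda\theta'<\frac{\theta}{1+\theta}$ | $\lambda\theta'+\frac{\lambda(1+\theta')}{\theta}<1$ |

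*From a word to a cycle.* Let $w=X_1\cdots X_r$ be closing with $x>0$. By continuity there are finite positive numbers $\theta_0=x$ and $\theta_i<X_i(\theta_{i-1})$ such that $x+1/\theta_r<1/\lambda$.

Let $A$ count the letters $L,F$ of $w$, and let $s-1$ count the letters $H,F$. Then $s+1+A\le k$. Start from $\eta_0=(s+1+A,s,\theta_0)$. At step $i$, change the odds to $\theta_i$, lower $a$ by one if $X_i\in\{L,F\}$, and lower $b$ by one if $X_i\in\{H,F\}$. By the table,

$$\eta_0\succ\dots\succ\eta_r=(s+1,1,\theta_r).$$

Choose $\mu$ with $\lambda x<\mu<1-\lambda/\theta_r$, and put $\xi=(1-\mu)\delta_s+\mu\delta_{s+1}$. The table gives $\eta_r\succ\xi\succ\eta_0$.

*From a cycle to a word.* Suppose there is a cycle but no closing word.

We may assume that every law in the cycle has exactly two support points. Indeed, with its neighbours fixed, a law need only make two linear functions positive. These functions map $\Delta_k$ onto a convex polygon. Moving in direction $(1,1)$ leads to its boundary, every point of which is the image of a law with at most two support points. We replace the laws one at a time, and then perturb any point masses.

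Every step $(a,b,\theta)\succ(a',b',\theta')$, whether or not the table applies to it, has $b'<a$. If $b'>b$, the first law loses whenever it takes the value $b$, so $\theta>\lambda$. We then call the first law a *peak*. Similarly, if $a'>a$ then $\theta'<1/\lambda$, and we call the second law a *trough*. No law is both. The cycle contains a peak or a trough, since otherwise $a$ and $b$ would be constant and $\theta$ would decrease at every step.

Define

$$\Phi=\begin{cases}a-\lambda/\theta\ \in(a-1,a)&\text{at a peak},\\ b+\lambda\theta\ \in(b,b+1)&\text{at a trough}.\end{cases}$$

Let $\eta=(a,b,\theta)$ be a peak or trough, and let $\eta'=(a',b',\theta')$ be the next one around the cycle. We show that $\Phi(\eta')<\Phi(\eta)$, which is the desired contradiction.

1. *Trough to peak.* Neither support point increases along the way. If $a'\le b$, the claim is immediate. Otherwise the table applies at each step. Ignoring steps with unchanged support, we get $\theta'<w(\theta)$ for a word of weight at most
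$$(a-a')+(b-b')\le k-1-(a'-b).$$
If $a'-b\ge2$, then $Hw$ is closing with $x=0$, because $w(1/\lambda)>\lambda$. Thus $a'=b+1$. As $w$ is not closing, $\lambda\theta+\lambda/\theta'>1$, which is the claim.

2. *Peak to peak.* The upper point never increases, so we may assume it is constant. The first step raises the lower point and brings the odds below $\theta/\lambda-1$. Later steps never raise the lower point, and they lower it $r\le k-2$ times. As $H^r$ is not closing, $H^r(0)\le\lambda$. Also $H^r$ is affine with slope at most 1. Therefore
$$\theta'<H^r(\theta/\lambda-1)\le\lambda+\theta/\lambda-1<\theta.$$

3. *Trough to trough.* Reverse the rating scale and the direction of the cycle. This exchanges peaks with troughs and replaces $\Phi$ by $k+1-\Phi$, so case 2 applies.

4. *Peak to trough.* The upper point increases only at the last step, and the lower point only at the first. Hence $b'<a$, and we may assume $b'=a-1$. We need $\lambda\theta'+\lambda/\theta<1$. If there is a single step, this follows from the last entry of the table. Otherwise the intermediate laws are supported on $\{a-1,a\}$ and have decreasing odds, starting at some $\theta_1$. The table gives $\lambda/\theta<1/(1+\theta_1)$ and $\lambda\theta'<\theta_1/(1+\theta_1)$. Adding these finishes the proof. ∎

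**Lemma 3.** *If there is a closing word, then there are $p,q\in\{0,1,2\}$, an integer $j\ge0$, and $x,y>0$ such that*

$$p+q+2j\le k-2,\qquad x+y=1/\lambda,\qquad F^j(H^p(x))>1/H^q(y).\tag{2}$$

*Proof.* Let $w^*$ be $w$ reversed, with $H$ and $L$ exchanged. For $x,y>0$,

$$w(x)>1/y\iff w^*(y)>1/x.\tag{3}$$

This is a direct calculation for one letter, and it extends to words by inserting intermediate odds. Thus $w^*$ is closing whenever $w$ is.

Among the shortest closing words, choose one with the fewest pairs of letters out of the order $H,F,L$. For $\theta<\lambda$,

$$H(L(\theta))=\frac1{\lambda-\theta}\le F(\theta),\qquad H(F(\theta))=\frac{1+1/\lambda}{\lambda-\theta}.$$

The last expression is at most $F(\theta)$ if $\theta\ge1/\lambda$. Otherwise it is at most $F(H(\theta))$, because $H(\theta)\ge1/\lambda>\theta$. For $\theta\ge\lambda$ we have $F(\theta)=\infty$. So a subword $LH$ could be replaced by $F$, and a subword $FH$ by $F$ or $HF$. Hence neither occurs, and by (3) neither does $LF$. The word is therefore $H^pF^jL^q$.

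The fixed point of $H$ is $c=1/(\lambda-1)$. For $x<1/\lambda$ we have $H^p(x)<c=F(1/\lambda)\le F(H(x))$. If $p\ge3$, we could thus replace $H^p$ by $HF$. So $p\le2$, and by symmetry $q\le2$. Applying (3) to $L^q$ gives (2). ∎

To compare the remaining words, we use a coordinate in which $F$ is a translation. For $1<\lambda<3$, write $\lambda=1+2\cos2\zeta$ with $0<\zeta<\pi/4$, and put

$$\nu(\theta)=\zeta^{-1}\arg\left(1-\theta e^{-2\mathrm i\zeta}\right),\qquad n=\nu(\infty)=\pi/\zeta-2.$$

Then $\nu(1/\lambda)=1$, and $\nu'$ is a positive multiple of $1/Q$, where $Q(\theta)=\theta^2-(\lambda-1)\theta+1$. Multiplying the complex numbers in the definition gives $\nu(\theta)+\nu(1/\theta)=n$ and, for $uv<1$,

$$\nu(u)+\nu(v)=\nu(u\oplus v),\qquad u\oplus v=\frac{u+v-(\lambda-1)uv}{1-uv}.$$

Since $F(\theta)=\theta\oplus(1/\lambda)$ for $\theta<\lambda$, we have $\nu(F(\theta))=\min(\nu(\theta)+1,n)$. In particular $\nu(c)=2$. The last inequality of (2) now reads

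$$S_{pq}+j>n,\qquad\text{where }S_{pq}=\nu(H^p(x))+\nu(H^q(y)).\tag{4}$$

**Lemma 4.** *Let $\varphi\le\lambda<3$ and $\beta=\nu(\omega)$. Then $3/2\le\beta<2$. For $x,y\ge0$ with $x+y=1/\lambda$,*

$$S_{00}\le1,\quad S_{10}\le2,\quad S_{20}\le1+\beta,\quad S_{21}\le2\beta,\quad S_{22}\le2+\beta,$$

*and $S_{11}\le M:=\max(1+\beta,\,2\nu(\sigma))\le2\beta$. Here $M=2\nu(\sigma)$ if $\lambda\le\Lambda_8$, and $M=1+\beta$ if $\lambda\ge\Lambda_8$.*

*Proof.* We use $\lambda^2\ge\lambda+1$ throughout. Note that $H(0)=1/\lambda$ and $H^2(0)=\omega<c$, so $\beta<2$. Also $\omega=F(z)$ for $z=\lambda/(\lambda^2+\lambda+1)$. The inequality $z\oplus z\ge1/\lambda$ reduces to $(\lambda+1)(\lambda^2-\lambda-1)\ge0$, so $\beta\ge3/2$.

*The bounds on $S_{00}$ and $S_{10}$.* The inequality $x\oplus y\le1/\lambda$ reduces to $(\lambda-1-1/\lambda)xy\ge0$. This bounds $S_{00}$, and $H\le F$ then bounds $S_{10}$.

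*The bounds on $S_{20}$ and $S_{21}$.* On $[\omega,c]$ we have $Q(\theta)\ge\theta^2\ge\omega^2$. On $[1/\lambda,\omega]$, convexity gives

$$Q\le\max(\omega,\ \omega^2+\lambda^{-2})\le\lambda\omega^2.$$

The interval $[\omega,H^2(x)]$ has length $x/\lambda^2$. So $\nu(H^2(x))-\beta$ is at most the increase of $\nu$ over any subinterval of $[1/\lambda,\omega]$ of length $x/\lambda$. The subinterval $[1/\lambda,H(x)]$ gives $S_{20}\le S_{10}+\beta-1$. The subinterval $[H(y),\omega]$ gives $S_{21}\le2\beta$.

*The bound on $S_{22}$.* We may assume $u=H^2(x)\le v=H^2(y)$. Since $x\le1/\lambda$,

$$c-v=\frac{x+c/\lambda}{\lambda^2}\ge\frac{\lambda}{\lambda-1}(u-\omega).$$

The function $Q(\theta)/\theta^2$ decreases on $(0,c]$. Hence for $\omega\le\theta\le\theta'\le c$,

$$\frac{Q(\theta')}{Q(\theta)}\le\frac{c^2}{\omega^2}=\frac{\lambda^4}{(\lambda^2-1)^2}\le\frac{\lambda}{\lambda-1}.$$

Together these give $\nu(u)-\beta\le\nu(c)-\nu(v)$.

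*The bound on $S_{11}$.* The numbers $u=H(x)$ and $v=H(y)$ lie in $[1/\lambda,\omega]$ and have sum $2\sigma<2$. With this sum fixed, $u\oplus v$ is nondecreasing in $uv$ if $2\sigma\ge\lambda-1$, and nonincreasing if $2\sigma\le\lambda-1$. Its maximum is at $u=v=\sigma$ in the first case, and at $\{u,v\}=\{1/\lambda,\omega\}$ in the second. Finally, $F^2(\theta)=1/(\lambda-1-\theta)$ for $\theta<\lambda-1$, so equation (1) for $k=8$ is exactly $2\sigma=\lambda-1$. ∎

*Proof of Theorem 1.* Let $\lambda<\Lambda_k$. By (1) and (3), the following word of weight $k-2$ is closing:

- for odd $k$, the word $H^2F^{(k-5)/2}L$, with $x=0$;
- for even $k\ge8$, the word $H^2F^{(k-4)/2}$, with $x=0$;
- for $k=4,6$, the word $HF^{(k-4)/2}L$, with $x=1/(2\lambda)$.

Lemma 2 then gives a $\lambda$-cycle.

Now let $\lambda=\Lambda_k$. By Lemmas 1–3, it remains to exclude (2). For $k\ge5$, equation (1) and Lemma 4 give

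$$n=2\beta+\tfrac{k-5}2\quad(k\text{ odd}),\qquad n=M+\tfrac{k-4}2\quad(k\text{ even}).$$

By symmetry take $p\ge q$. Using $j\le\lfloor(k-2-p-q)/2\rfloor$, Lemma 4 yields these upper bounds.

| $pq$ | 00 | 10 | 11 | 20 | 21 | 22 |
|---|---|---|---|---|---|---|
| $S_{pq}+j-\frac{k-5}2$, $k$ odd | $2$ | $3$ | $M$ | $1+\beta$ | $2\beta$ | $1+\beta$ |
| $S_{pq}+j-\frac{k-4}2$, $k$ even | $2$ | $2$ | $M$ | $1+\beta$ | $2\beta-1$ | $1+\beta$ |

The entries of the first row are at most $2\beta$, and those of the second are at most $M$. So (4) fails.

For $k=4$ we have $\sigma=1$. If $j=1$, then $p=q=0$, and $yF(x)\le1$ because $x+y+xy<1$. If $j=0$, then since $H^p(x)$ increases with $p$, it suffices to check that

$$H(x)H(y)\le\sigma^2=1,\qquad H^2(x)\,y=(\omega+x/\lambda^2)(1/\lambda-x)\le\omega/\lambda<1.$$

So (2) fails here too.

Finally, $\pi/\zeta=n+2=k/2+O(1)$ and $3-\lambda=4\sin^2\zeta$, which gives the expansion. ∎

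For $k\ne4,6$, the lower bound also holds when ties in score are broken at random, as they are in [9]. Indeed, the closing words then have $x=0$, so the construction in Lemma 2 gives a chain from $\delta_s$ to $\xi=(1-\mu)\delta_s+\mu\delta_{s+1}$. Since $W(\delta_s,\xi)=0<W(\xi,\delta_s)$, any score with a finite approximation factor has $T(\xi)>T(\delta_s)$. It therefore strictly reverses some step of the chain.

### 3.2 Five ratings

The optimal score supplied by Lemma 1 is not explicit. For Omar's problem there is a simple one.

**Theorem 2.** *Let $\psi$ be the odd function that is linear between consecutive integers, with $\psi(1)=1$ and $\psi(u)=\varphi$ for $u\ge2$. Let $\ell$ be the convex loss $\ell(u)=\int_0^u\psi$. For $\eta\in\Delta_5$, let $T(\eta)$ minimize $\mathbf E_{Y\sim\eta}\,\ell(Y-t)$ over $t$. Then $D(T)=\varphi$, which is optimal.*

*Proof.* By Theorem 1 we need only the upper bound. Suppose $t=T(\eta)\le T(\eta')$. Then $t\in[1,5]$, and $\psi(Y-t)$ has mean zero under $\eta$ and nonnegative mean under $\eta'$. Move mass of $\eta'$ to rating 1 until the second mean is also zero. This cannot decrease $W(\eta,\eta')$ or increase $W(\eta',\eta)$.

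Choose $s\in\{1,\dots,4\}$ with $s\le t\le s+1$. Both laws are now nonnegative combinations of measures

$$\mu=l\delta_a+h\delta_b,\qquad b\le s<a,\quad l=\psi(t-b),\quad h=\psi(a-t).$$

By bilinearity it suffices to prove $U\le\varphi V$ for two such measures, where

$$\begin{aligned}U&=W(\mu,\mu')=lh'+ll'\mathbf I_{\{a>a'\}}+hh'\mathbf I_{\{b>b'\}},\\ V&=W(\mu',\mu)=hl'+ll'\mathbf I_{\{a<a'\}}+hh'\mathbf I_{\{b<b'\}}.\end{aligned}$$

For integers $d,e\ge0$ with $d+e\le3$, we have $\psi(d)+\psi(e)\le\varphi\,\psi(d+1)$. This is clear for $d=0$, and otherwise the left side is at most $1+\varphi=\varphi^2$. By linear interpolation in $t$,

$$b>b'\ \Rightarrow\ l+\max(h,h')\le\varphi l',\qquad a>a'\ \Rightarrow\ h'+\max(l,l')\le\varphi h.\tag{5}$$

If $a=a'$ and $b=b'$, then $U=V$. Otherwise there are four cases.

- If $a>a'$ and $b>b'$, then (5) gives $U=(l+h)(l'+h')-hl'\le(\varphi^2-1)hl'=\varphi V$.
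- If $a\le a'$ and $b>b'$, then $U=h'(l+h)$. Here $V=h'l'$ when $a=a'$, and $V=l'(l+h)$ when $a<a'$. In both cases (5) applies.
- The case $a>a'$, $b\le b'$ is symmetric to the previous one.
- If $a\le a'$ and $b\le b'$, then $U=lh'\le\varphi\min(l,h')$ and $V\ge(l'+h)\min(l,h')$. Also $l'+h\ge\psi(t-s)+\psi(s+1-t)=1$. ∎

### 3.3 Expected error

Following [9], fix class-conditional distributions $\mathcal D_1,\dots,\mathcal D_k$ on an instance space and a class probability vector $\boldsymbol\rho$ with $\gamma(\boldsymbol\rho)=\sum_{l<m}\rho_l\rho_m>0$. This may be the true vector or the skew vector of a sample. Draw $Y\sim\boldsymbol\rho$ and $X\sim\mathcal D_Y$, and let $\eta(x)$ be the law of $Y$ given $X=x$. The expected error of a ranking function $f$ can be written as

$$R_0(f;\boldsymbol\rho)=\frac{\mathbf E\,c_f(X,X')}{2\gamma(\boldsymbol\rho)},\tag{6}$$

where $X'$ is an independent copy of $X$. The cost $c_f(x,x')$ is $W(\eta(x),\eta(x'))$ if $f(x)<f(x')$, is $W(\eta(x'),\eta(x))$ if $f(x)>f(x')$, and is their average at a tie. Let $R_0^*(\boldsymbol\rho)$ be the infimum of (6) over all measurable $f$.

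**Theorem 3.** *Let $T$ be a Borel pointwise score of distortion $\Lambda_k$. Let $\hat\eta$ be any measurable estimate of $\eta$, and let $e(x)$ be the total variation distance between $\hat\eta(x)$ and $\eta(x)$. Then*

$$R_0(T\circ\hat\eta;\boldsymbol\rho)\le\Lambda_kR_0^*(\boldsymbol\rho)+\frac{\Lambda_k+1}{\gamma(\boldsymbol\rho)}\,\mathbf E\,e(X).$$

*Proof.* Replacing both laws by their estimates changes $W$ by at most $e(x)+e(x')$. By Definition 1, for $f=T\circ\hat\eta$ and every $g$,

$$c_f(x,x')\le\Lambda_k\,c_g(x,x')+(\Lambda_k+1)\big(e(x)+e(x')\big).$$

Now take expectations in (6). ∎

A single bad pair does not show that this bound is sharp, because (6) also includes pairs of instances with the same rating law, on which all rankings do equally well. For sharpness we need a population in which almost every pair is bad. The next theorem finds one for every score when $k$ is large. Its first step is a special case of the canonical ordering theorems of Ramsey theory (see [7]), which we prove directly.

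**Theorem 4.** *For every $\varepsilon>0$, all sufficiently large $k$, and every pointwise score $T$ on $\Delta_k$, there is a distribution for which*

$$R_0(T\circ\eta;\boldsymbol\rho)\ge(3-\varepsilon)R_0^*(\boldsymbol\rho)>0.$$

*Proof.* Fix large integers $m$ and $N$, and identify a set of $m$ ratings with the uniform law on it. Colour each set of $2m$ ratings by the way $T$ compares its $m$-subsets, indexed by position. For large $k$, Ramsey's theorem gives a homogeneous set of $mN+m$ ratings. Among its first $mN$ elements, the comparison of two $m$-sets depends only on the relative order of their elements, since the last $m$ elements can pad their union to size $2m$.

As $N\ge3$, these comparisons define a total preorder $\trianglelefteq$ on the $m$-subsets of $\mathbb Q$, invariant under increasing bijections of $\mathbb Q$. Write $\lhd$ for its strict part. Any $N$ such subsets can be realized among our ratings. We use populations of $N$ equally likely instances, one for each subset. Pairs with $X=X'$ contribute a positive amount, at most $1/(2N)$, to $\mathbf E\,c_f$.

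Suppose first that $\max A<\min B$ does not imply $A\lhd B$. Take $N$ sets lying in disjoint intervals. Each distinct pair costs at least $1/2$ under $T$, and costs nothing under the natural order. The ratio of errors is at least $N-1$.

Otherwise, define

$$t(A)=\sup\{x\in\mathbb Q:\ C\lhd A\text{ for every $m$-set }C\subset(-\infty,x)\}.$$

This lies between $\min A$ and $\max A$. It is fixed by every increasing bijection that fixes $A$ pointwise, so it belongs to $A$. By invariance, it is the $j$th smallest element of $A$ for some fixed $j$. If $t(A)<x<t(B)$ with $x$ rational, then some $C\subset(-\infty,x)$ satisfies $A\trianglelefteq C\lhd B$. Thus $T$ sorts by the $j$th smallest element.

Choose disjoint sets $A_1,\dots,A_N$ whose $j$th elements increase with the index. Place their $j-1$ lower elements below all the $j$th elements, in separate blocks that decrease with the index. Place their $m-j$ upper elements above all the $j$th elements, also in decreasing blocks. For $i<i'$, the score puts $A_i$ below $A_{i'}$, while

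$$W(A_{i'},A_i)=\kappa:=\frac{j(m+1-j)}{m^2}\le\frac{(m+1)^2}{4m^2},\qquad W(A_i,A_{i'})=1-\kappa.$$

Comparing with the reverse order, the ratio of errors is at least

$$\frac{(N-1)(1-\kappa)}{(N-1)\kappa+1/2},$$

which exceeds $3-\varepsilon$ for large $m$ and $N$. ∎

## 4 Conclusion

Summarizing each instance's rating distribution by one number costs a factor of exactly $\Lambda_k$ in the worst case over lists. For five ratings the factor is the golden ratio, and convex regression attains it. For the expected error, $\Lambda_k$ is an upper bound that we have shown to be sharp only in the limit of many ratings.

Our lower bounds concern deterministic scores. Sorting lexicographically by independent samples of the ratings, in the manner of Ailon's RepeatChoice [1], loses a factor of at most 2 in expectation, so Theorem 1 shows that randomization strictly helps for $k\ge7$. We leave open the best randomized factor, the effect of random tie-breaking for $k=4,6$, and the exact factors at each $k$ for the weighted errors of [9].
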